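# The $O(1/\epsilon^2)$ Rate for Nonconvex Nonconcave Minimax Problems with Strong Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupling matrix of full column rank is known to accelerate bilinear minimax problems whose minimizing variable is unconstrained. We study what this structure gives when both convexity and bilinearity are dropped. Consider $\min_{w\in\mathbb R^d}\max_{v\in\mathcal V}\phi(w,v)$, where $0\in\mathcal V\subset\mathbb R^n$ is closed and convex, $\nabla\phi$ is Lipschitz, and $\phi(\cdot,0)$ is bounded below. Let $L$ and $\rho$ bound the curvature in $w$ and $v$ from above, and suppose that $v\mapsto\nabla_w\phi(w,v)$ expands distances by a factor at least $\sigma$.

If $\sigma^2>L\rho$, we find an $\epsilon$-stationary point with $(1/\epsilon)^{O(n)}$ oracle calls, independently of $d$. The hidden constant depends on the smoothness and coupling parameters. If the mixed Hessian is also Lipschitz, we obtain the optimal rate $O(1/\epsilon^2)$, plus a term that is exponential in $n$ but independent of $\epsilon$. For couplings affine in $v$, the iteration count is independent of $n$ as well. The threshold cannot be lowered: if $\sigma^2<L\rho$, randomized algorithms can need $2^{\Omega(1/\epsilon)}$ calls already for $n=2$.

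## 1 Introduction

### 1.1 Background

Song, Jiang and Ma [11] studied the problem

$$\min_{w\in\mathbb R^d}\max_{v\in\mathcal V}\ f(w)+\langle w,Av\rangle-h(v),\tag{1}$$

with $f,h$ smooth and convex and $A$ of full column rank. Eliminating $w$ from a linearized subproblem produces a strongly concave term in $v$. This improves the rate from $O(1/\epsilon)$ to $\tilde O(1/\sqrt\epsilon)$. They proposed the nonconvex nonconcave setting as future work.

In that setting, polynomial complexity itself is in question, since finding a stationary point can take exponentially many queries [3]. We ask how strong a full rank coupling must be to prevent this in the general problem

$$\min_{w\in\mathbb R^d}\max_{v\in\mathcal V}\ \phi(w,v).\tag{2}$$

There is now no fixed matrix to exploit. The range of the mixed Hessian may rotate as either player moves.

### 1.2 Formulation

Let $\mathcal V\subset\mathbb R^n$ be closed and convex, with $0\in\mathcal V$, normal cone $N_{\mathcal V}$ and projection $\mathrm{Prj}$. Write $g=\nabla_w\phi$. A point of $\mathbb R^d\times\mathcal V$ is *$\epsilon$-stationary* if

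$$\mathrm{res}(w,v)\doteq\|g(w,v)\|+\mathrm{dist}\big(\nabla_v\phi(w,v),N_{\mathcal V}(v)\big)\le\epsilon .$$

This is a first order condition, and we do not claim local minimax optimality.

**Assumption 1.** On $\mathbb R^d\times\mathcal V$, $\nabla\phi$ is $\ell$-Lipschitz. The functions $\phi(\cdot,v)-\frac L2\|\cdot\|^2$ and $\phi(w,\cdot)-\frac\rho2\|\cdot\|^2$ are concave, where $0<L\le\ell$ and $0\le\rho\le\ell$.

**Assumption 2.** For some $0<\sigma\le\ell$, all $w\in\mathbb R^d$ and all $v,v'\in\mathcal V$,
$$\|g(w,v)-g(w,v')\|\ge\sigma\|v-v'\|.$$

**Assumption 3.** With $\phi_*\doteq\inf_w\phi(w,0)$, we have $\phi(0,0)-\phi_*+\|\nabla\phi(0,0)\|^2/\ell\le\Delta$.

**Assumption 4** (used only where stated). The mixed Hessian $B=\nabla^2_{wv}\phi\in\mathbb R^{d\times n}$ exists and is $M$-Lipschitz.

For (1), Assumption 2 holds with $\sigma=\sigma_{\min}(A)$, and $M=0$. The *first order oracle* returns $\nabla\phi$ and $\mathrm{Prj}$ at requested points. The *extended oracle* also returns products with $B^T$.

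Throughout, $C,c>0$ denote constants that depend only on $(\ell,L,\rho,\sigma)$. We divide $\phi$ by $\ell$, so that $\ell=1$, and assume $\epsilon^2\le\Delta$.

Our main result, Corollary 1, is that if $\sigma^2>L\rho$ and Assumptions 1–4 hold, then

$$C\Delta/\epsilon^2+(2+M^2\Delta)^{Cn}\tag{3}$$

calls of the extended oracle suffice.

### 1.3 Technical Novelty

The proof of (3) has three ingredients.

The first is a potential. Fix $u\in\mathbb R^d$ and take, for every $v$, one long gradient step in $w$ from $u$. This gives an $n$-dimensional surface. If $\sigma^2>L\rho$, then $\phi$ is bounded above on it by an explicit quantity $\Pi(u)$. Moreover, $\Pi(u)\le\phi(u,v)+C\,\mathrm{res}(u,v)^2$ for *every* $v$.

The second is that where the residual is small, $\Pi$ is the value of a locally strongly concave problem. There, damped gradient steps decrease it. This concavity can be lost when the residual grows.

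The third, and main, ingredient restores a small residual without losing progress. We run gradient *descent in both variables*, for a smoothed function, from the whole surface. By Brouwer's theorem, one trajectory ends on a subspace where that function is bounded below. Its gradient therefore cannot keep growing geometrically. Within logarithmically many steps, it reaches a point that is nearly stationary or has smaller potential. Since the horizon is logarithmic, a net of polynomial size finds this trajectory when $n$ is fixed.

### 1.4 Related Work

| Result | Coupling | Requirement | Complexity |
|---|---|---|---|
| [11] | bilinear, full rank | convex concave | $\tilde O(\epsilon^{-1/2})$ for a gap |
| [13] | bilinear, full rank | concave in $v$ | $\tilde O(\epsilon^{-2})$ |
| [1] | nonlinear, $d=n$ | sufficiently bilinear | $O(\log\frac1\epsilon)$ |
| [7] | nonlinear | interaction dominance in $v$ | $O(\epsilon^{-2})$ proximal steps |
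| Theorem 2 | nonlinear | Assumptions 1–3, $\sigma^2>L\rho$ | $(2+\Delta/\epsilon^2)^{Cn}$ |
| Corollary 1 | nonlinear | also Assumption 4 | (3) |
| Theorem 4 | bilinear, $n=2$ | $\sigma^2<L\rho$ | at least $2^{c\sqrt\Delta/\epsilon}$ |

The closest positive result is that of Grimmer, Lu, Worah and Mirrokni [7]. They require $B^T(\nabla^2_{ww}\phi+\lambda I)^{-1}B-\nabla^2_{vv}\phi$ to be uniformly positive definite, with $\lambda$ above the weak convexity modulus. If $\|\nabla^2_{ww}\phi\|\le L$ and $\rho\le L$, our assumptions guarantee this only for $\sigma^2>2L\rho$. More negative curvature in $w$ makes their requirement stronger, but does not change our threshold. The Hamiltonian analysis of [1] needs an invertible Hessian, which full column rank does not provide when $d>n$.

The function $E$ below is the forward-backward envelope in $w$ [12], and resembles exact augmented Lagrangians [6]. Deforming a surface that links a subspace is the classical method of Rabinowitz [10]. Our contribution is to replace the surface repeatedly, so that only short deformations must be computed.

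The lower bound in [3] lets both dimensions grow, so it does not show that our threshold is sharp for fixed $n$. Our construction takes from Bernasconi and Castiglioni [2] and from [3] the idea of nesting two hard problems through a penalty with a varying coefficient. It also uses the hidden paths and valleys of [8, 9], gating as in [4], and the angle doubling behind Nesterov's Chebyshev–Rosenbrock function.

### 1.5 Motivating Examples

Replacing the linear measurements in dense error correction [11] by a smooth model $\mathbf c:\mathbb R^d\to\mathbb R^n$ gives $\min_w f(w)+\|\mathbf c(w)\|_1$. This is the case $h=0$, $\mathcal V=[-1,1]^n$ of

$$\phi(w,v)=f(w)+\langle\mathbf c(w),v\rangle-h(v).\tag{4}$$

Assumption 2 holds if the Jacobian $J$ of $\mathbf c$ satisfies $JJ^T\succeq\sigma^2I$ everywhere. Our results allow the adversary's cost $h$ to be nonconvex.

Adding to (4) any smooth interaction whose mixed Hessian has norm at most $\delta<\sigma$ preserves Assumption 2, with constant $\sigma-\delta$. The coupling is then in general nonlinear in both variables.

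## 2 Envelope Descent Method

In Sections 2–4, Assumptions 1–3 hold and $\sigma^2>L\rho$. Set

$$\gamma=1-\frac{L\rho}{\sigma^2},\qquad \alpha=\frac{1-\gamma/2}{L},\qquad \mu=\alpha\sigma^2-\rho=\frac{\gamma\sigma^2}{2L}>0 .$$

Thus $\alpha$ lies strictly between $\rho/\sigma^2$ and $1/L$. Define

$$E(w,v)=\phi(w,v)-\frac\alpha2\|g(w,v)\|^2,\qquad \Pi(w)=\max_{v\in\mathcal V}E(w,v).$$

**Lemma 1.** Let $C_1=(1+\alpha)^2/\mu$. For all $w$ and all $v,v'\in\mathcal V$,

$$\phi\big(w-\alpha g(w,v'),v'\big)\le E(w,v')\le\phi(w,v)+C_1\mathrm{res}(w,v)^2-\frac\mu4\|v'-v\|^2.\tag{5}$$

In particular, the maximum defining $\Pi$ is attained, $\Pi\ge\phi_*$, and $\Pi(0)\le\phi_*+D$. Here $D\doteq C_2\Delta$ and $C_2\doteq1+2C_1$.

*Proof.* See Section A.1.

Under Assumption 4 we have $\nabla_vE=\nabla_v\phi-\alpha B^Tg$. Put $e(w,v)=\mathrm{dist}(\nabla_vE(w,v),N_{\mathcal V}(v))$. Since $\|B\|\le1$,

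$$\mathrm{res}(w,v)\le(1+\alpha)\|g(w,v)\|+e(w,v).\tag{6}$$

**Lemma 2.** Under Assumption 4, there are constants $C_3$ and $c_3\le1$ such that the following holds whenever $\mathrm{res}(w,v)\le r$ and $Mr\le c_3$.

1. The function $E(w,\cdot)$ has a unique maximizer on $\mathcal V$, within distance $C_3r$ of $v$.
2. It is $\mu/2$-strongly concave on the part of $\mathcal V$ within distance $2C_3r$ of $v$.
3. Projected gradient ascent from $v$, with a suitable constant step, stays in this set and certifies $e\le\xi$ after $C\log(2+r/\xi)$ steps.

*Proof.* See Section A.2.

**Lemma 3.** Under Assumption 4, there is a constant $\tau_0\le1$ with the following property. Let
$$G=\|g(w,v)\|,\qquad \tau=\tau_0/(1+MG)^2,\qquad w^+=w-\tau g(w,v),$$
and suppose $e(w,v)\le\tau G$. Then $\mathrm{res}(w^+,v)\le(4+\alpha)G$. If $E(w^+,\cdot)$ is $\mu/2$-strongly concave on the segment from $v$ to a maximizer, then
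$$\Pi(w^+)\le\Pi(w)-\tfrac\gamma4\tau G^2 .$$

*Proof.* See Section A.3.

These lemmas give descent while $G\le c/M$. When $G$ becomes larger, we solve the following subproblem.

**Restart subproblem.** Given $\eta\le\sqrt\Delta$ and $(u,v)$ with $\Pi(u)\le\phi_*+D$ and $\mathrm{res}(u,v)\le C\sqrt\Delta$, find $(w,v')$ such that

$$\mathrm{res}(w,v')\le\eta,\qquad \Pi(w)\le\Pi(u)+C_2\eta^2.\tag{7}$$

Enlarging $M$ if necessary, assume $M^2\Delta\ge1$. Set
$$\eta_0=\frac{c_3}{(4+\alpha)M},\qquad \eta=\frac{c_4}M,\qquad \epsilon'=\frac{\epsilon}{2+\alpha},$$
where $c_4$ is a sufficiently small constant.

**Algorithm 1: Envelope Descent**

1. Obtain $(w,v)$ by solving (7) from $(0,0)$.
2. Update $v$ by projected gradient ascent on $E(w,\cdot)$ until $e(w,v)\le\tau_0\epsilon'/4$. Set $G=\|g(w,v)\|$.
3. If $G\le\epsilon'$, return $(w,v)$.
4. If $G\le\eta_0$, replace $w$ by the point $w^+$ of Lemma 3. Otherwise replace $(w,v)$ by a solution of (7) from $(w,v)$.
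5. Go to Step 2.

**Theorem 1 (Complexity of Algorithm 1).** Under Assumptions 1–4, with $\sigma^2>L\rho$ and $M^2\Delta\ge1$, Algorithm 1 returns an $\epsilon$-stationary point. It uses at most $CM^2\Delta$ restarts and $C\Delta(\epsilon^{-2}+M^2)$ other calls of the extended oracle.

*Proof.* The output is $\epsilon$-stationary by (6).

By Lemma 3 and (7), Step 2 always begins with a residual $r\le c_3/M$. By Lemma 2 it ends with $G\le(1+2C_3)r$. At a gradient step we have $MG\le1$, so $\tau\ge\tau_0/4$ and $e\le\tau G$. Lemma 2, applied at $(w^+,v)$, supplies the concavity needed in Lemma 3. Hence the step lowers $\Pi$ by at least $cG^2$.

Choose $c_4$ so that $(1+2C_3)\eta\le\eta_0$. Then two restarts are never consecutive. Each restart after the first follows a gradient step with
$$G\ge\frac{\eta_0}{(1+2C_3)(4+\alpha)}.$$
That step lowers $\Pi$ by at least $c/M^2$. Decrease $c_4$ so that $C_2\eta^2$ is at most half of this amount.

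Then $\Pi$ decreases from the input of one restart to the input of the next. Each input also has residual at most $C\sqrt\Delta$, so it is admissible for (7).

If $\mathcal S$ is the total decrease from gradient steps up to any time, then $\mathcal S\le D+C_2\eta^2+\mathcal S/2$. Thus $\mathcal S\le C\Delta$, and there are at most $CM^2\Delta$ restarts.

After a gradient step, Step 2 costs $C\log(2+G/\epsilon)\le CG^2/\epsilon^2$ calls, since $G>\epsilon'$. These costs sum to at most $C\Delta/\epsilon^2$. After a restart, Step 2 costs at most $C(1+\eta^2/\epsilon^2)$ calls. Summing over the restarts proves the claim. ∎

## 3 Solving the Subproblem

This section does not use Assumption 4. We first remove the constraint. Let $\lambda=2+2\alpha$, and for $x=(w,z)\in\mathbb R^d\times\mathbb R^n$ define

$$\Psi(x)=\max_{v\in\mathcal V}\Big\{\phi(w,v)-\frac\lambda2\|v-z\|^2\Big\}.$$

Denote the unique maximizer by $\hat v(x)$. The function $\Psi$ need not be concave in $z$.

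**Lemma 4.** The gradient of $\Psi$ is $\ell_1$-Lipschitz for a constant $\ell_1$, and

$$\Psi(w,0)\ge\phi_*,\qquad \mathrm{res}(w,\hat v(x))\le\sqrt2\|\nabla\Psi(x)\|,\qquad \Pi(w)\le\Psi(x)+C_2\|\nabla\Psi(x)\|^2.\tag{8}$$

For every $u$ there is a $C$-Lipschitz map $\Gamma_u(z)=(w_u(z),z)$ such that

$$\Psi(\Gamma_u(z))\le\Pi(u)\qquad\text{for all }z\in\mathbb R^n.\tag{9}$$

Both $\hat v$ and $\Gamma_u$ are computed by iterating $\frac12$-contractions, with $O(1)$ first order calls per iteration.

*Proof.* See Section B.1.

For $z\in\mathbb R^n$, define a trajectory $x_t=(w_t,z_t)$ and its scores $s_t$ by

$$x_0=\Gamma_u(z),\qquad x_{t+1}=x_t-\nabla\Psi(x_t)/\ell_1,$$
$$G_t=\|\nabla\Psi(x_t)\|,\qquad \delta_t=\frac1{2\ell_1}\sum_{j<t}G_j^2,\qquad s_t=C_2G_t^2-\delta_t .$$

The descent lemma, (8) and (9) give

$$\Pi(w_t)\le\Pi(u)+s_t.\tag{10}$$

So a negative score certifies progress, although we never evaluate $\Pi$.

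**Lemma 5.** Suppose $\Pi(u)\le\phi_*+D$. Set
$$\bar G=2\sqrt{\ell_1D},\qquad T=\lceil C\log(2+\Delta/\eta^2)\rceil,\qquad R=T\bar G/\ell_1,$$
with $C$ large enough. There is a $z^*$ with $\|z^*\|\le R$ whose trajectory has $G_t\le\bar G/\sqrt2$ for all $t<T$. Moreover, for some $t<T$,
$$G_t\le\eta/4\qquad\text{or}\qquad s_t\le-C_2\eta^2/16 .$$

*Proof.* See Section B.2.

Let $\mathcal N$ be a $\xi$-net of the ball $\{\|z\|\le R\}$ with at most $(1+2R/\xi)^n$ points. Here $\xi=c\eta^2/(T2^T\sqrt D)$, with $c$ small.

**Algorithm 2: Linking Search**

1. For each $z\in\mathcal N$, compute $x_t,G_t,s_t$ for $t<T$. Once $G_t>\bar G$, discard $x_t$ and stop that trajectory.
2. If a retained point has $G_t\le\eta/2$, return $(w_t,\hat v(x_t))$.
3. Otherwise choose a retained point with $s_t\le-C_2\eta^2/32$. Set $(u,v)=(w_t,\hat v(x_t))$ and go to Step 1.

**Theorem 2 (Complexity of Algorithm 2).** Under Assumptions 1–3 with $\sigma^2>L\rho$, Algorithm 2 solves (7) with $(2+\Delta/\eta^2)^{Cn}$ calls of the first order oracle. In particular, started from $(0,0)$ with $\eta=\epsilon$, it returns an $\epsilon$-stationary point.

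*Proof.* See Section B.3.

Theorems 1 and 2 together give the main result.

**Corollary 1.** Under Assumptions 1–4 with $\sigma^2>L\rho$, a deterministic algorithm finds an $\epsilon$-stationary point of (2) with
$$C\Delta/\epsilon^2+(2+M^2\Delta)^{Cn}$$
calls of the extended oracle.

*Proof.* Use Algorithm 2, with $\eta=c_4/M$, for each restart of Algorithm 1. ∎

**Remark 1.** The term $\Delta/\epsilon^2$ is optimal among bounds independent of $d$. Indeed, $\phi((w',z),v)=f_0(w')+\sigma\langle z,v\rangle$ satisfies Assumption 2. For $L$-smooth $f_0$ with initial gap of order $\Delta$, finding $\|\nabla f_0\|\le\epsilon$ takes $\Omega(L\Delta/\epsilon^2)$ queries in high dimension [4].

## 4 Problems with Affine Coupling

For the class (4), restarts are unnecessary. Here

$$E(w,v)=f(w)+\langle\mathbf c(w),v\rangle-h(v)-\frac\alpha2\|\nabla f(w)+J(w)^Tv\|^2$$

is $\mu$-strongly concave on all of $\mathcal V$. Maximizing it is the analogue of the reduced subproblem in [11].

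**Theorem 3.** Let $\phi$ have the form (4) and satisfy Assumptions 1–4 with $\sigma^2>L\rho$. Starting from $w=0$, alternate exact maximization of $E(w,\cdot)$ with the step of Lemma 3. An $\epsilon$-stationary point is reached within $C\Delta(\epsilon^{-2}+M^2)$ iterations, independently of $d$ and $n$. Each iteration evaluates $\nabla f$, $\mathbf c$ and $J$ once.

*Proof.* At a maximizer $e=0$, so by (6) it suffices to reach $G\le\epsilon'$. Until then, Lemma 3 lowers $\Pi$ by at least $c\min(\epsilon,1/M)^2$ per iteration. The total decrease is at most $D$. ∎

## 5 Sharpness of the Threshold

Fixing $n$ does not by itself make (2) tractable. The next bound holds even for an oracle that reveals $\phi$ in an arbitrarily small neighborhood of the query.

**Theorem 4.** Let $0<\sigma^2<L\rho$ and $\ell\ge\max(L,\rho)+\sigma$, and let $\epsilon\le c\sqrt\Delta$. There is a family of problems (1) satisfying Assumptions 1–4, with $\mathcal V=\mathbb R^2$, $M=0$ and $d\le C\sqrt\Delta/\epsilon$, that has the following property. Any randomized algorithm that finds an $\epsilon$-stationary point of each member with probability at least $1/2$ needs $2^{c\sqrt\Delta/\epsilon}$ calls in the worst case.

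The proof embeds the following functions in (1).

**Lemma 6.** There are absolute constants $c,K>0$ such that, for every large integer $m$, there is a family of functions
$$\psi(w',z)=p(w',z)-\tfrac12\|z\|^2\qquad\text{on }\mathbb R^{9m+3}\times\mathbb R^2$$
with the following properties.

1. We have $p\ge-K$, $p(0)\le K$ and $\|\nabla_zp\|\le K$, and $\nabla p$ is $K$-Lipschitz.
2. Finding $\|\nabla\psi\|\le c/m$ with probability at least $1/2$ on each member requires $2^{cm}$ local queries.

*Proof.* See Appendix C.

*Proof of Theorem 4.* Put $a=\sigma^2/\rho<L$, $w=(w',z)$ and $y=-\sigma v/a$. For a small constant $\tau\le a$, define

$$\phi(w,v)=\tau\psi(w',z)+\frac a2\|z-y\|^2-a(\|y\|-K-1)_+^2 .$$

This has the form (1), with coupling $\sigma\langle z,v\rangle$ and $f=\tau\psi+\frac a2\|z\|^2$. The gradient of $h$ is $\rho$-Lipschitz. Since $a<L$, the gradient of $f$ is $L$-Lipschitz for small $\tau$. Also $f\ge-\tau K$ and $f(0)\le\tau K$, so Assumption 3 holds with a constant $\Delta$.

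At an $\epsilon$-stationary point, the vectors $e_1=\nabla_z\phi$ and $e_2=\nabla_y\phi$ satisfy $\|e_1\|+\|e_2\|\le C\epsilon\le\tau$.

Suppose that $\|y\|>K+1$, and let $\hat y=y/\|y\|$. Then
$$e_1+e_2=\tau(\nabla_zp-z)-2a(\|y\|-K-1)\hat y,$$
so $\langle z,\hat y\rangle\le K+1$. But $ay=(a-\tau)z+\tau\nabla_zp-e_1$. Its inner product with $\hat y$ gives $\|y\|\le K+1$, a contradiction.

Hence $\tau\nabla_z\psi=e_1+e_2$, and $\|\nabla\psi\|\le C\epsilon$. Apply Lemma 6 with $m=\lfloor c/\epsilon\rfloor$. The rescaling $\phi\mapsto s^2\phi(\cdot/s)$ gives the result for general $\Delta$. ∎

## 6 Conclusion and Future Work

For two dual variables, the worst case complexity under Assumptions 1–4 changes from $\Theta(1/\epsilon^2)$ to at least $2^{\Omega(1/\epsilon)}$ as $\sigma^2$ falls below $L\rho$. The upper bound holds for every fixed $n$, even when the coupling is nonlinear in both variables.

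We have not treated the case $\sigma^2=L\rho$. We also do not know whether the exponential dependence on $n$ in (3) is necessary when the coupling is nonlinear in $v$.

## References

[1] J. Abernethy, K. Lai, A. Wibisono. Last-iterate convergence rates for min-max optimization. ALT, 2021.

[2] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.

[3] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[5] X. Chen, S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.

[6] G. Di Pillo, L. Grippo. A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim., 1979.

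[7] B. Grimmer, H. Lu, P. Worah, V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. Math. Program., 2023.

[8] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.

[9] P. Hubáček, E. Yogev. Hardness of continuous local search. SODA, 2017.

[10] P. Rabinowitz. *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. AMS, 1986.

[11] C. Song, Y. Jiang, Y. Ma. Breaking the $O(1/\epsilon)$ optimal rate for a class of minimax problems. arXiv:2003.11758.

[12] L. Stella, A. Themelis, P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. Comput. Optim. Appl., 2017.

[13] Z. Zhu, F. Chen, J. Zhang, Z. Wen. On the optimal lower and upper complexity bounds for a class of composite optimization problems. arXiv:2308.06470.

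## A Proofs for Section 2

### A.1 Proof of Lemma 1

The first inequality in (5) follows from the curvature bound in $w$ and $\alpha L\le1$.

For the second, let $r=\mathrm{res}(w,v)$ and $s=\|v'-v\|$. Assumptions 1 and 2 give
$$\phi(w,v')\le\phi(w,v)+rs+\tfrac\rho2s^2,\qquad \|g(w,v')\|^2\ge(\sigma s-r)_+^2\ge\sigma^2s^2-2\sigma rs .$$
Hence $E(w,v')\le\phi(w,v)+(1+\alpha)rs-\frac\mu2s^2$. Young's inequality gives (5).

Taking $v'=0$ shows $\Pi\ge\phi_*$. Taking $(w,v)=(0,0)$ and using $\mathrm{res}(0,0)^2\le2\|\nabla\phi(0,0)\|^2$ gives the bound on $\Pi(0)$. ∎

### A.2 Proof of Lemma 2

Any maximizer $v^*$ satisfies $E(w,v^*)\ge\phi(w,v)-\frac\alpha2r^2$. By (5), $\|v^*-v\|\le C_3r$. Within distance $2C_3r$ of $v$ we have $\|g\|\le r'\doteq(1+2C_3)r$.

Take $v_1,v_2\in\mathcal V$ in this ball, and let $y=v_2-v_1$. Write $g_i,B_i$ for the values at $(w,v_i)$. Assumption 4 gives $\|B_iy-(g_2-g_1)\|\le\frac M2\|y\|^2$. Therefore
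$$\langle B_2^Tg_2-B_1^Tg_1,y\rangle\ge\|g_2-g_1\|^2-Mr'\|y\|^2\ge(\sigma^2-Mr')\|y\|^2 .$$

Choose $c_3$ so that $\alpha Mr'\le\mu/2$. Then $-\nabla_vE$ is $\mu/2$-strongly monotone and $C$-Lipschitz on this set. This proves the first two claims.

With a small constant step, projected gradient ascent contracts the distance to $v^*$ by a constant factor, so it stays in the ball. A step from $v_j$ to $v_{j+1}$ certifies $e(w,v_{j+1})\le C\|v_{j+1}-v_j\|$. This proves the third claim. ∎

### A.3 Proof of Lemma 3

By (6), $\mathrm{res}(w,v)\le(2+\alpha)G$. The step changes the residual by at most $2\tau G$, which gives the first claim.

Write $g=g(w,v)$ and $g^+=g(w^+,v)$. The curvature bound in $w$ gives $\langle g,g^+-g\rangle\ge-L\tau G^2$, so $\|g^+\|^2\ge(1-2L\tau)G^2$. Since $1-\alpha L=\gamma/2$,
$$E(w^+,v)\le E(w,v)-\big(\tfrac\gamma2-\tfrac\tau2\big)\tau G^2 .$$

The step changes $\nabla_vE$ by at most $(1+\alpha+\alpha MG)\tau G$. Hence $e(w^+,v)\le(2+\alpha)(1+MG)\tau G$. Strong concavity now gives
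$$\Pi(w^+)-E(w^+,v)\le\frac{e(w^+,v)^2}\mu\le\frac{(2+\alpha)^2\tau_0}{\mu}\,\tau G^2 .$$

Use $E(w,v)\le\Pi(w)$, and choose $\tau_0$ with $\tau_0\big(\frac12+(2+\alpha)^2/\mu\big)\le\gamma/4$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

The problem defining $\Psi$ is strongly concave. Its optimality condition is
$$\hat v=\mathrm{Prj}\big(z+\lambda^{-1}\nabla_v\phi(w,\hat v)\big).\tag{11}$$
The right side is a $\frac12$-contraction in $\hat v$, so $\hat v(x)$ is $C$-Lipschitz. By Danskin's theorem, $\nabla\Psi=(g(w,\hat v),\lambda(\hat v-z))$, which is also $C$-Lipschitz.

Choosing $v=0$ gives the first bound in (8). The second follows from $\nabla_v\phi(w,\hat v)-\lambda(\hat v-z)\in N_{\mathcal V}(\hat v)$. The third follows from the second, from (5), and from $\phi(w,\hat v)\le\Psi+\|\nabla\Psi\|^2/(2\lambda)$.

For the last claim, consider the map
$$v\mapsto\mathrm{Prj}\big(z+\lambda^{-1}\nabla_v\phi(u-\alpha g(u,v),v)\big).\tag{12}$$
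Its Lipschitz constant is at most $(1+\alpha)/\lambda=\frac12$. Its fixed point $v(z)$ is therefore $2$-Lipschitz in $z$.

Set $w_u(z)=u-\alpha g(u,v(z))$. By (11), $\hat v(\Gamma_u(z))=v(z)$. Hence (5) gives
$$\Psi(\Gamma_u(z))\le\phi(w_u(z),v(z))\le E(u,v(z))\le\Pi(u).\qquad∎$$

### B.2 Proof of Lemma 5

Consider first the modified iteration in which $\nabla\Psi$ is projected onto the ball of radius $\bar G$ before each step. Its iterates depend continuously on $z$. Each step lowers $\Psi$ by at least $\min(G_t,\bar G)^2/(2\ell_1)$.

Since $z_0=z$, the map $z\mapsto z-z_T(z)$ takes values in the ball of radius $R$. By Brouwer's theorem it has a fixed point $z^*$ in that ball. For this trajectory $z_T=0$.

By (8) and (9), the total decrease along this trajectory is at most $D$. A step with $G_t\ge\bar G$ would lower $\Psi$ by at least $2D$, so no gradient is truncated. Thus the trajectory is the unmodified one, $\delta_T\le D$, and $G_t\le\sqrt{2\ell_1D}=\bar G/\sqrt2$ for $t<T$.

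Suppose both alternatives fail for every $t<T$. Then $\delta_1>\eta^2/(32\ell_1)$. Also $C_2G_t^2>\delta_t/2$, since otherwise $s_t\le-C_2G_t^2<-C_2\eta^2/16$. Consequently
$$\delta_{t+1}\ge\Big(1+\frac1{4C_2\ell_1}\Big)\delta_t .$$
For the stated $T$, this contradicts $\delta_T\le D$. ∎

### B.3 Proof of Theorem 2

The gradient step is $2$-Lipschitz. So the trajectory from a net point nearest to $z^*$ stays within $C2^T\xi$ of the trajectory in Lemma 5. Its values $G_t$ differ by at most $C2^T\xi$, and its scores by at most $CT2^T\xi\sqrt D$.

By the choice of $\xi$, this trajectory is retained. It has a point with $G_t\le\eta/3$ or $s_t\le-C_2\eta^2/20$. Thus Step 2 or Step 3 succeeds.

By (10), Step 3 lowers $\Pi$ by at least $c\eta^2$, so there are at most $1+C\Delta/\eta^2$ rounds. By (8) and (10), the output has residual at most $\eta/\sqrt2$. Its potential exceeds the initial one by at most $C_2\eta^2/4$.

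Now compute every fixed point only to accuracy $\xi$, always ending with a projection step. The same propagation bounds apply. The final projection makes the residual at the computed $\hat v$ at most $\sqrt2\|\nabla\Psi\|+C\xi$. All tests and both bounds in (7) have slack, so the argument remains valid when the constant in $\xi$ is small.

It remains to bound the cost of these computations. Each round starts with $\mathrm{res}(u,v)\le C\sqrt\Delta$. Taking $v'=0$ in (5) and using $\phi(u,v)\le\Pi(u)+\frac\alpha2\mathrm{res}(u,v)^2$ gives $\|v\|\le C\sqrt\Delta$.

The map (12) moves $v$ by at most $\|z-v\|+C\,\mathrm{res}(u,v)\le CT\sqrt\Delta$. We start that iteration from $v$. Along a trajectory, we start (11) from the previous solution, which is within $C\sqrt\Delta$ of the new one. So each fixed point costs $CT$ calls.

Finally, $|\mathcal N|\le(2+\Delta/\eta^2)^{Cn}$. Multiplying these bounds proves the theorem. ∎

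## C Proof of Lemma 6

All constants in this appendix are absolute, and its notation is local. Fix two smooth monotone functions:

- $\chi$ equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$;
- $s$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### C.1 A planar problem at exponential resolution

Let $\mathcal G=\{-2^m,\dots,2^m\}^2$. Consider maps $\mathsf J:\mathcal G\to\{0,\pm e_1,\pm e_2\}$ such that $k+\mathsf J(k)\in\mathcal G$, and no two vertices of a unit cell have opposite nonzero values. Such a map has a zero. Chen and Teng [5, Theorem 2.2] prove that a randomized algorithm needs $\Omega(2^m)$ expected queries, in the worst case, to find one.

Extend $\mathsf J$ to $\mathbb Z^2$. Outside $\mathcal G$, use $-\mathrm{sign}(k_1)e_1$ if $|k_1|>2^m$, and $-\mathrm{sign}(k_2)e_2$ otherwise. The cell condition persists.

Interpolate on the grid $2^{-m}\mathbb Z^2$ by a smooth partition of unity, using at each point only the vertices of its cell. The resulting map $\bar{\mathsf J}$ has $\ell_1$-norm one on cells without a zero vertex. Also $\langle\bar{\mathsf J}(\xi),\xi\rangle\le-1$ for $\|\xi\|\ge2$.

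Let $H=-\bar{\mathsf J}$ on $\|\xi\|\le2$ and $H(\xi)=\xi$ on $\|\xi\|\ge3$, with a smooth convex combination in between. Then
$$\|H(\xi)-\xi\|\le C,\qquad\|DH\|\le C2^m,\qquad\|D^2H\|\le C4^m .$$
A local query to $H$ needs $O(1)$ values of $\mathsf J$. Any point with $\|H\|<\frac13$ locates a zero of $\mathsf J$.

We now offset these large derivatives. Let $Z=(\omega_0,\zeta_1,\dots,\zeta_{2m})$, with $\omega_0\in\mathbb R^2$ and $\zeta_i\in\mathbb C^2$. With $S_0=0$ and coordinatewise operations, define
$$\nu_i=\zeta_ie^{-2\mathrm i\omega_{i-1}},\qquad S_i=S_{i-1}+\|\nu_i-\mathbf 1\|^2,\qquad \omega_i=2\omega_{i-1}+\mathrm{Arg}\,\nu_i .$$
We define $\omega_i$ and continue only while $S_i<\frac12$.

Let $\Phi\ge0$ be smooth and nonincreasing on $[0,\infty)$, equal to $1+(\frac18-x)/1000$ on $[0,100]$, and eventually zero. Counting undefined terms as zero, set
$$W=1-\frac1{2m}\sum_{i=1}^{2m}\chi(S_{i-1})\Phi(S_i),\qquad Q=\sum_{i=1}^{2m}(\|\zeta_i\|-3)_+^2 .$$

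For $i\ge1$, $\omega_i$ is locally a branch of $\arg\zeta_i$. Hence, on the support of each term, the Hessian of $S_i$ is block tridiagonal with bounded entries, and $\|\nabla S_i\|\le C$. So $W\le1$ is smooth, and its value, gradient and Hessian are bounded by $C$.

**Lemma 7.** If $W(Z)>0$ and $\lambda\ge0$, then $\|\nabla Q+\lambda\nabla W\|\ge c\min(\lambda,1)/m$.

*Proof.* Since $W>0$, there is a first index $i$ with $S_i>\frac18$. In each case below we give a descent direction of bounded norm.

Suppose $S_i<\frac12$. Move with $\dot\nu_j=\mathbf 1-\nu_j$ for $j\le i$, keeping $\omega_i$ and all $\zeta_j$ with $j>i$ fixed. The backward recursion $\omega_{j-1}=(\omega_j-\mathrm{Arg}\,\nu_j)/2$ shows that $\|\dot Z\|\le C$. No $S_j$ increases, $\dot S_i=-2S_i$, and $Q$ is constant. Thus $\dot W\le-c/m$.

Suppose $S_i\ge\frac12$. All later terms of $W$ vanish nearby. Move only $\zeta_i$, at unit speed towards $e^{2\mathrm i\omega_{i-1}}$. Neither $W$ nor $Q$ increases. If $S_i\le100$, then $\dot W\le-c/m$. Otherwise $\|\zeta_i\|\ge8$ and $\dot Q\le-1$. ∎

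Where $W<\frac13$, some term with $i>m$ is nonzero, so $S_m<\frac14$. Put
$$\theta=\frac{\omega_0}m,\qquad \Xi=\frac{\omega_m}{m2^m},\qquad Y=\chi(W)\big(H(\Xi)-\theta\big),$$
with $Y=0$ where $W\ge\frac14$.

On $\{W<\frac13\}$ we have $\|\Xi-\theta\|\le C/m$ and $\|D\Xi\|,\|D^2\Xi\|\le C/(m2^m)$. Therefore $H(\Xi)-\theta$ has first derivative $O(1/m)$, and $Y$ is bounded together with its first two derivatives.

Call $Z$ *revealing* if $W<\frac13$ and $\|H(\Xi)\|<\frac13$.

### C.2 A periodic family with a one-signed derivative

For $y\in\mathbb R^2$, let $\pi(y)=y/\sqrt{1+\|y\|^2}$ and $q=\|\pi(y)\|$. For $a\in[0,1]$ and $\beta\in\mathbb R$, define
$$F(Z,y;a,\beta)=Q+\langle y,\theta\rangle-\tfrac12\|y\|^2+(W-1+a)_+^2+a\langle\pi(y),Y\rangle+\beta q^2 .$$

Suppose $\|\nabla_{Z,y}F\|\le\eta/m$, with $\eta$ small. We claim the following.

- **(F1)** Both $(W-1+a)_+$ and $|\partial_aF|$ are at most $C(q+\eta)$, uniformly in $\beta$.
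- **(F2)** If $a=0$, then $q\le\eta$.
- **(F3)** If $a=1$, $|\beta|\le1$ and $Z$ is not revealing, then $q^2\ge c_0$, for a constant $c_0>0$.

For (F1), it suffices to bound $(W-1+a)_+$. We may assume that $W>0$ and that $q$ is small. Then
$$\nabla_ZF=\nabla Q+\lambda\nabla W+O(q/m),\qquad\lambda=2(W-1+a)_++O(q).$$
Either $\lambda<0$, or Lemma 7 gives $\lambda\le C(q+\eta)$. Both cases prove the claim.

For (F2), note that $\nabla_{\omega_0}F=y/m$ when $a=0$.

For (F3), suppose $q$ is small. By (F1), $W\le\frac18$. Then $\nabla_yF=H(\Xi)+O(q)$, so $Z$ is revealing.

Next choose smooth $8$-periodic functions of $\vartheta$ as follows.

- $\bar a\in[0,1]$ equals $1$ on $[-2,2]$ and $0$ on $[3,5]$.
- $\bar\beta=\vartheta$ on $[-1,1]$, $\bar\beta'\ge0$ on $[-3,3]$, and $\bar\beta'\ge K_1$ for $2\le|\vartheta|\le3$.
- $U'\ge-c_0/2$ on $[-1,1]$, and $U'\ge c_0/8$ on $[1,7]$.

For $b\in[0,3]$, define
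$$\mathcal F(Z,y;b,\vartheta)=F\big(Z,y;\,s(b-1)\bar a(\vartheta),\,s(b)\bar\beta(\vartheta)\big)+s(b-2)U(\vartheta).$$
This does not depend on $\vartheta$ when $b=0$.

**Lemma 8.** For each $\delta>0$, one can choose $K_1$ and then $\eta$, independently of $m$, so that the following holds. If $\|\nabla_{Z,y}\mathcal F\|\le\eta/m$ and $Z$ is not revealing, then
$$\partial_\vartheta\mathcal F\ge\frac{c_0}8s(b-2)-\delta .$$

*Proof.* Take $|\vartheta|\le4$, and write $\partial_\vartheta\mathcal F=I+s(b-2)U'$, where
$$I=s(b-1)\bar a'\,\partial_aF+s(b)\bar\beta'q^2 .$$
Let $a=s(b-1)\bar a(\vartheta)$.

If $a=0$, the first term of $I$ vanishes. Then (F2) gives $I\ge-\|\bar\beta'\|_\infty\eta^2$.

If $a>0$, then $s(b)=1$ and $|\vartheta|<3$. For $|\vartheta|\le2$ we have $I\ge0$. Otherwise (F1) gives
$$I\ge K_1q^2-C(q+\eta)\ge-C/K_1-C\eta .$$

So $I\ge-\delta$ in all cases, for suitable $K_1$ and $\eta$. This proves the claim unless $b>2$ and $|\vartheta|\le1$. In that case $I\ge c_0$ by (F3), so $\partial_\vartheta\mathcal F\ge c_0/2$. ∎

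### C.3 A hidden valley

Let $N=\lfloor e^{c_*m}\rfloor$, with $c_*$ small. Fix a unit vector $u_0\in\mathbb R^{m+1}$. Draw $u_3,\dots,u_{N+4}$ independently and uniformly from the unit sphere of $u_0^\perp$. With probability $1-o(1)$, their pairwise inner products are at most $1/16$ in absolute value. The construction uses only such choices.

Let $\kappa_0$ be smooth and nondecreasing, equal to $t$ for $t\le1$ and to $2$ for $t\ge3$. Let $\varphi$ be smooth and even, supported on $[-2,2]$, with $\varphi'>0$ on $(-2,0)$. Define
$$\kappa(t)=\kappa_0(t)u_0+\sum_{i\ge3}\varphi(t-i)u_i,\qquad t\le N+2 .$$

Its first three derivatives are bounded, and $\|\kappa(t)-\kappa(t')\|\ge c\min(1,|t-t'|)$. To see the latter, first take the $u_i$ orthonormal. For $t'>\max(t,1)$, the coordinate $i=\lceil t'\rceil+1$ distinguishes $t'$ from $t$ and has positive derivative at $t'$. So the curve is an injective immersion. It is straight for $t\le1$ and repeats by an index shift for large $t$, so compactness gives a uniform bound. A chord involves at most eight random vectors, so near orthogonality changes only the constant.

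For $\nu\perp\kappa'(t)$, these bounds give
$$\|\kappa(t)+\nu-\kappa(t')\|^2-\|\nu\|^2\ge(c-C\|\nu\|)\min(1,|t-t'|^2).$$
Thus, for a small constant $r_0\le1/24$, each point of the tube
$$\{X=\kappa(t)+\nu:\ t<N+1,\ \nu\perp\kappa'(t),\ \|\nu\|<6r_0\}$$
has unique coordinates $t$ and $r=\|\nu\|$.

By the implicit function theorem, $t$ and $r^2$ have bounded first and second derivatives. Moreover, $\nabla t$ is a positive multiple of $\kappa'(t)$, its norm is at least $c$, and $\nabla t\perp\nabla r$.

Choose two smooth profiles on $[0,\infty)$.

- $p_1\in[0,1]$ equals $1$ on $[0,1]\cup[3,4]$, and vanishes near $2$ and on $[5,\infty)$.
- $p_2$ is nonincreasing, constant near $0$, has $p_2'\le-1$ on $[1,3]$, and vanishes on $[4,\infty)$.

With $\Omega_j(t)=s(2t+2)s(j-t)$, set
$$b(X)=3\Omega_N(t)p_1(r/r_0),\qquad P(X)=\tfrac12\|X\|^2-K_0\Omega_N(t)p_2(r/r_0).$$
Outside the tube, $b=0$ and $P=\frac12\|X\|^2$, and there $\|\nabla P\|\ge r_0$. Let $\iota=-1$ for $r<2r_0$, and $\iota=1$ otherwise.

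**Lemma 9.** There are constants $K_0,\Lambda_0$ with the following property. Let $X$ lie in the tube, with $t\le N-1$. Let $\Lambda\ge0$, with $\Lambda\ge\Lambda_0$ if $b(X)=3$. Then $\|\nabla P+\iota\Lambda\nabla t\|\ge r_0$.

*Proof.* Where $b=3$, $\nabla P$ is bounded, so it suffices to choose $\Lambda_0$ large after $K_0$. If $b<3$, one of the following cases applies.

- *$t\le\frac12$ and $r\ge r_0$.* The curve is straight here, and the radial component is at least $r$.
- *$t<-\frac12$ and $r<r_0$.* The $u_0$-component is $t-K_0\Omega_N'p_2-\Lambda\le-\frac12$.
- *$t>\frac12$ and $r_0<r<3r_0$.* The radial component is at least $K_0/r_0-\|X\|$, which exceeds $1$ for large $K_0$.
- *$t>\frac12$ and $r>4r_0$.* Here $\nabla P=X$ and $\iota=1$. Since $\kappa_0'\ge0$, the $u_0$-component is at least $\frac12-6r_0\ge\frac14$. ∎

### C.4 Completing the proof

Put $w'=(X,Z)$, $y=\theta-z$ and $K_3=8\Lambda_0/c_0$. Define
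$$\psi(w',z)=K_2P(X)+\mathcal F\big(Z,y;\,b(X),\,\iota K_2K_3\,t(X)\big).$$
This is well defined, because $b$ vanishes near the boundary of the tube and near $r=2r_0$.

Since $\langle y,\theta\rangle-\frac12\|y\|^2=\frac12\|\theta\|^2-\frac12\|z\|^2$, the bounds above give part 1 of Lemma 6. The change from $z$ to $y$ alters gradient norms by at most a constant factor.

Suppose that $\|\nabla\psi\|\le c/m$, that $Z$ is not revealing, and that $X$ lies in the tube with $t\le N-1$. By Lemma 8, $\Lambda=K_3(\partial_\vartheta\mathcal F+\delta)$ is admissible in Lemma 9. Also
$$\frac{\nabla_X\psi}{K_2}=\nabla P+\iota\Lambda\nabla t-\iota K_3\delta\nabla t+\frac{\partial_b\mathcal F}{K_2}\nabla b .$$

Choose $\delta$ small, then $K_1$ and $\eta$ by Lemma 8, and then $K_2$ large. The right side has norm at least $r_0/2$, a contradiction. Points outside the tube are excluded because $\|\nabla P\|\ge r_0$ there. Therefore every solution has either a revealing $Z$, or an $X$ within $6r_0$ of $\kappa([N-1,N+1])$.

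It remains to show that the second kind of solution is hidden. Consider an algorithm with at most $N/20$ queries, counting its output as a query. Answer its $k$-th query with $\Omega_{10k}$ in place of $\Omega_N$, and answer arbitrarily if the vectors involved are not nearly orthogonal. This answer depends only on the $u_i$ with $i\le10k+2$.

The $k$-th query is therefore independent of all $u_i$ with $i\ge10k-1$. The modified answer is correct unless $X$ lies within $6r_0$ of $\kappa([10k-1,N+1])$. For small $r_0$, this would force $\|X\|\le C$ and $\langle X,u_i\rangle\ge c$ for some such $i$. By concentration on the sphere, that event has probability at most $(N+4)e^{-cm}$.

For small $c_*$, a union bound shows that with probability $1-o(1)$ all answers are correct and the output is not near the end of the curve. A successful algorithm therefore outputs a revealing $Z$ with probability at least $1/4$.

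Each query to $\psi$ uses $O(1)$ values of $\mathsf J$. Repeating the algorithm with fresh random curves finds a zero of $\mathsf J$ after $O(1)$ expected repetitions. By [5], the algorithm makes $\Omega(\min(N,2^m))$ queries. This proves Lemma 6. ∎
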